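# Optimal Streaming Trees for Private Prefix Sums and the Price of Low-Precision Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

McMahan, Rush and Thakurta proved that streaming constraints cost nothing in the Gaussian matrix mechanism. They also found numerically that the optimal factorization of prefix sums roughly halves the error of binary tree aggregation. We ask how far these results extend when the noisy measurements must stay simple.

For prefix sums, we determine the optimal leading constant of streaming tree aggregation over all trees with leaves in time order, all per-node noise levels, and all unbiased linear decoders. It is attained by a lopsided tree whose mean squared error is asymptotically 24% below that of Honaker's streaming estimator. The root-mean-square error of this best tree is asymptotically about 1.974 times the unrestricted optimum. A constant gap remains even for non-streaming decoders.

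For general lower-triangular workloads on $n$ steps, we show that streaming with $b$-bit integer measurement weights loses a factor $\Theta(1+(\log n)/b)$ in squared error in the worst case. One bit suffices for a constant factor if the workload is Toeplitz, or if the streaming constraint is dropped.

## 1. Introduction

We study the differentially private release of $Ax$, where the entries of $x\in\mathbb R^n$ arrive one at a time and the workload $A$ is lower triangular. The main example is the prefix-sum matrix $S$, with $S_{ti}=1$ for $i\le t$. A factorization $A=WH$, of any inner dimension, defines the mechanism $W(Hx+z)$ with Gaussian noise $z$ (Li et al., 2015). The rows of $H$ are the *measurements*, and $W$ is the *decoder*. At a fixed privacy level, the total squared error is proportional to

$$\mathcal L(W,H)=\Delta(H)^2\,\|W\|_F^2, \tag{1}$$

where $\Delta(H)$ is the largest column norm of $H$. We write $\mathcal L^\star(A)$ for the minimum of (1).

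A measurement $h$ is complete at time $\tau(h)=\max\{i:h_i\ne0\}$. A factorization is *streaming* if row $t$ of $W$ uses only measurements with $\tau(h)\le t$.

**Optimal factorizations.** McMahan, Rush and Thakurta (2022), henceforth MRT, proved in their Theorem 2.1 that for full-rank lower-triangular $A$, the value $\mathcal L^\star(A)$ is attained with $W$ and $H$ square and lower triangular. Streaming is therefore free. For prefix sums, Henzinger et al. (2023) found the leading constant, and Henzinger et al. (2026) proved

$$\sqrt{\mathcal L^\star(S)/n}=\tfrac1\pi\ln n+0.7018\ldots+o(1). \tag{2}$$

**Tree aggregation.** The earlier mechanisms of Dwork et al. (2010) and Chan et al. (2011) measure plain sums over the nodes of a binary tree. Later work tuned the decoder (Honaker, 2015), the arity (Qardaji et al., 2013; Andersson et al., 2024), and the noise on each level (Cormode et al., 2012).

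The best leading constant we know of for a streaming tree with Gaussian noise is $\mathcal L\sim n\ln^2n/(4\ln^22)\approx0.5203\,n\ln^2n$. Honaker's estimator from below attains it, as does the smooth binary mechanism of Andersson and Pagh (2023). Proposition 2.1 of MRT shows that Honaker's decoder is optimal for the balanced tree with equal noise, but leaves the choice of tree open. Lower bounds for all mechanisms, such as that of Bairaktari et al. (2026), concern the order of growth and do not separate trees from other factorizations.

**Our goal.** We ask two questions. Could a better tree erase the factor of almost two that MRT observed? And does streaming remain free when measurements must be plain sums, or sums with small integer weights?

The streaming constraint matters when the decoder sees only completed noisy measurements, as it does behind a private aggregation service. A curator who keeps the exact answers can run any factorization online by adding $Wz$ to them (Denisov et al., 2022). For trees we treat both settings.

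### 1.1. Contributions

In a *tree factorization*, every measurement is a real multiple of the indicator of an interval, and any two of these intervals are nested or disjoint. The shape, arity and noise levels are arbitrary. Let $E(q)=-q\ln q-(1-q)\ln(1-q)$, and define

$$c_\star=\min_{0<q<1}\frac{2q^{3/2}(1-\sqrt q)}{E(q)^2}. \tag{3}$$

The ratio tends to infinity at both endpoints, so the minimum is attained. Numerically, $c_\star\approx0.3947$, at $q\approx0.218$.

**Theorem 1.1.** *Let $S=WH$ be a tree factorization.*

1. *If it is streaming, then $\mathcal L(W,H)\ge c_\star n\ln^2n$. Explicit streaming tree factorizations attain $(c_\star+o(1))\,n\ln^2n$.*
2. *Whether or not it is streaming, $\mathcal L(W,H)\ge\frac19 n\ln^2n$.*

A factorization has *precision* $M$ if every measurement is a real multiple of an integer vector with entries in $[-M,M]$. It is a *counting* factorization if these vectors have entries in $\{0,1\}$. Let $\mathcal L_M(A)$ be the infimum of (1) over streaming factorizations of precision $M$.

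**Theorem 1.2.** *For all integers $n,M\ge1$, with absolute implied constants,*

$$\sup_A\frac{\mathcal L_M(A)}{\mathcal L^\star(A)}=\Theta\Big(1+\frac{\ln n}{\ln(M+1)}\Big),$$

*where $A$ ranges over full-rank lower-triangular $n\times n$ matrices. In contrast, every lower-triangular Toeplitz $A$ has a streaming counting factorization of loss $O(\mathcal L^\star(A))$.*

These theorems have three main consequences.

- The advantage of the optimal factorization over the best streaming tree tends to exactly $\pi\sqrt{c_\star}\approx1.974$ in root-mean-square error. The lower bound is also informative at practical sizes. For $n=4096$, MRT report $\sqrt{\mathcal L}=217.3$ at the optimum and $425.6$ for Honaker's estimator, and no streaming tree can go below $334$.
- Since $1/9>1/\pi^2$, no decoder makes a tree asymptotically optimal. We do not claim that $1/9$ is sharp.
- Theorem 2.1 of MRT has no low-precision analogue, even up to constants. Without streaming, counting measurements lose at most a factor $\pi$ on any workload (Proposition 2.3). With streaming, a constant factor requires $\Theta(\log n)$ bits per weight in the worst case, however many measurements are made.

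### 1.2. Preliminaries: privacy notion and notation

**Privacy.** Neighboring inputs differ in one entry, by at most one. The map $x\mapsto Hx$ then has $\ell_2$-sensitivity $\Delta(H)$. Noise of standard deviation $\sigma\Delta(H)$ gives a privacy guarantee that depends only on $\sigma$, so (1) compares mechanisms at equal privacy.

**Notation.** We write $h_k$ for the $k$th row of $H$ and $w_k$ for the $k$th column of $W$, so that $A=\sum_k w_kh_k^\top$. The indicator vector of a set $B$ is $1_B$. Unmarked norms are Euclidean or operator norms, $\|\cdot\|_*$ is the nuclear norm, and $\langle A,G\rangle=\operatorname{tr}(A^\top G)$. Since $\|H\|_F^2\le n\Delta(H)^2$,

$$\|W\|_F\|H\|_F\le\sqrt{n\,\mathcal L(W,H)}. \tag{4}$$

**Organization.** Section 2 collects general tools. Sections 3 and 4 prove Theorems 1.1 and 1.2, and Section 5 lists open problems. Supporting proofs are in the appendices.

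## 2. The matrix mechanism with restricted measurements

The usual nuclear-norm bound tests $A$ against a matrix of small operator norm. For restricted factorizations, the test matrix only needs to be small on the permitted measurements.

**Lemma 2.1.** *Let $A=WH$, $G\in\mathbb R^{n\times n}$ and $K>0$. Suppose that either*

- *$\|Gh_k\|^2\le K\|h_k\|^2$ for all $k$, or*
- *the factorization is streaming and $\sum_{t\ge\tau(h_k)}[Gh_k]_t^2\le K\|h_k\|^2$ for all $k$.*

*Then $\mathcal L(W,H)\ge\langle A,G\rangle^2/(Kn)$.*

**Proof.** We have $\langle A,G\rangle=\sum_k\langle w_k,Gh_k\rangle$. In the streaming case, $w_k$ vanishes before time $\tau(h_k)$. So in both cases the $k$th term has absolute value at most $\sqrt K\|w_k\|\|h_k\|$. Apply Cauchy–Schwarz and (4). ∎

**Lemma 2.2.** *Factorizations of $A_1$ and $A_2$ with losses $\mathcal L_1$ and $\mathcal L_2$ combine into a factorization of $A_1+A_2$ with loss at most $(\sqrt{\mathcal L_1}+\sqrt{\mathcal L_2})^2$. The streaming and counting properties are preserved.*

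**Proof.** Rescale each pair so that $\|W_i\|_F^2=\Delta(H_i)^2=\sqrt{\mathcal L_i}$, and stack the measurements. ∎

The next fact is the Gaussian rounding argument behind the little Grothendieck inequality (Rietz, 1974). Appendix A gives the proof for completeness.

**Proposition 2.3.** *Every real matrix $A$ has a counting factorization, not necessarily streaming, with loss at most $\pi\mathcal L^\star(A)$.*

## 3. Optimal trees for prefix sums

A family of nested or disjoint intervals extends to the node set of a full binary tree with leaves $1,\dots,n$ in order. We identify nodes with intervals. The *weight* $c_v$ is the sum of $\alpha^2$ over the measurements $\alpha1_v$, and is zero at added nodes.

An internal node $v$ has left child $v0$ and right child $v1$. Put $q_v=|v1|/|v|$. Since $|v|E(q_v)=|v|\ln|v|-|v0|\ln|v0|-|v1|\ln|v1|$, telescoping gives

$$\sum_{v\text{ internal}}|v|\,E(q_v)=n\ln n. \tag{5}$$

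### 3.1. A lower bound for streaming decoders

When all weights are positive, define

$$\frac1{r_v}=c_v\quad\text{at leaves},\qquad\frac1{r_v}=c_v+\frac1{r_{v0}+r_{v1}}\quad\text{at internal nodes}. \tag{6}$$

This is the variance recursion of Honaker's estimator from below. We use the $r_v$ as variables in place of the $c_v$, because both factors of the loss then split into local terms. The following lemma is proved in Appendix B.

**Lemma 3.1.** *Suppose all weights are positive. Then $r_v$ is the least squared norm of a coefficient vector expressing $1_v$ through the measurements contained in $v$. If the factorization of $S$ is streaming, then*

$$\|W\|_F^2\ge\sum_{v\text{ internal}}|v|\,q_v\,r_{v0},\qquad\|H\|_F^2\ge\sum_{v\text{ internal}}\frac{2|v|\sqrt{q_v}\,(1-\sqrt{q_v})}{r_{v0}}.$$

**Theorem 3.2.** *Every streaming tree factorization of $S$ has loss at least $c_\star n\ln^2n$.*

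**Proof.** We may assume all weights are positive, by adding unused measurements $\eta1_v$ and letting $\eta\to0$. Lemma 3.1, Cauchy–Schwarz, (3) and (5) give

$$\|W\|_F\|H\|_F\ge\sum_v|v|\sqrt{2q_v^{3/2}(1-\sqrt{q_v})}\ge\sqrt{c_\star}\sum_v|v|E(q_v)=\sqrt{c_\star}\,n\ln n.$$

Now apply (4). ∎

### 3.2. A matching tree

The proof suggests splitting every node in the ratio $(1-q):q$, about $78:22$. Such a tree has very unequal column norms. We equalize them by adapting the idea of Andersson and Pagh (2023), who place data only at leaves with a prescribed number of right turns.

**Theorem 3.3.** *There are streaming tree factorizations of $S$ with*

$$\Delta(H)^2\max_t\|W_{[t,:]}\|^2\le c_\star\ln^2n+O(\ln n\,\ln\ln n).$$

**Proof.** Let $q$ attain (3), and put $\theta=\sqrt q$. Let $D$ be the least positive integer such that $\binom Dm\ge n$, where $m=\lfloor qD\rfloor$. By Stirling's formula, $D=\ln n/E(q)+O(\ln\ln n)$.

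In the complete binary tree of depth $D$, give each left child weight $\theta/(1-\theta)$ and each right child weight $(1-\theta)/\theta$. Add $1$ to the weight of every leaf. The root is not measured. Induction in (6) shows that $r_v=1-\theta$ at left children and $r_v=\theta$ at right children, because these two values sum to $1$.

Place $x_1,\dots,x_n$, in order, at the first $n$ leaves reached by exactly $m$ right turns. Set the other leaves to zero and discard measurements containing no data. The remaining measurements are nested or disjoint intervals of time steps. Using $q=\theta^2$, every column has squared norm

$$1+(D-m)\frac{\theta}{1-\theta}+m\frac{1-\theta}{\theta}=2\theta D+O(1).$$

The prefix ending at $x_t$ is the disjoint union of its leaf and the $m$ left siblings along its path. Estimate each of these nodes from below, as in Lemma 3.1. The estimates use disjoint sets of measurements, all complete by time $t$. Discarding empty measurements only removes coefficients. Hence

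$$\|W_{[t,:]}\|^2\le m(1-\theta)+1=\theta^2(1-\theta)D+O(1).$$

The product of the two bounds is $2\theta^3(1-\theta)D^2+O(D)$, which gives the claim. ∎

**Remark.** The bound holds at every step, so $c_\star$ is also the optimal constant for the maximum variance of a streaming tree. The mechanism stores $O(\log n)$ numbers: for each ancestor of the current leaf, a running sum and the finished estimate of its left child.

### 3.3. A lower bound for arbitrary decoders

The classical test matrix for $S$ comes from the Hilbert transform (Kwapień and Pełczyński, 1970), and it gives the constant $1/\pi^2$. We modify it to fit the given tree. Put

$$J(a,b)=\int_0^b\ln^2(1+a/y)\,dy,\qquad\omega=9-\pi^2/3.$$

**Lemma 3.4.** *For all $a,b>0$ there is $\lambda\in[0,1]$ such that*

$$J(a,b)+\lambda^2\omega(a+b)\le\omega a,\qquad J(b,a)+(1-\lambda)^2\omega(a+b)\le\omega b.$$

The proof is in Appendix B.

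**Theorem 3.5.** *Every tree factorization of $S$ has loss at least $\frac19n\ln^2n$.*

**Proof.** Identify step $i$ with $(i-1,i]$, so that each node is a real interval $v=(\alpha,\beta]$. Define

$$\ell_v(s)=\ln\frac{|s-\alpha|}{|s-\beta|}.$$

Then $\ell_v=\ell_{v0}+\ell_{v1}$ almost everywhere. Also $\int_v\ell_v=0$ and $\int_v\ell_v^2=\pi^2|v|/3$, by the formulas for the mean and variance of the logistic distribution.

We construct functions $g_v\in L^2(0,n)$, from the root down, such that

$$g_v=\ell_v\ \text{ on }v,\qquad\int_{(0,n)\setminus v}g_v^2\le\omega|v|. \tag{7}$$

At the root take $g_v=\ell_v$. Given $g_v$, apply Lemma 3.4 with $a=|v0|$ and $b=|v1|$, and set

$$(g_{v0},g_{v1})=\begin{cases}(\ell_{v0},\ \ell_{v1})&\text{on }v,\\(\lambda g_v,\ (1-\lambda)g_v)&\text{outside }v.\end{cases}$$

We have $\int_{v1}\ell_{v0}^2=J(a,b)$ and $\int_{v0}\ell_{v1}^2=J(b,a)$, so both children satisfy (7). Moreover $g_v=g_{v0}+g_{v1}$, and (7) gives $\|g_v\|^2\le9|v|$.

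Define $G_{ti}=\int_{t-1}^tg_{\{i\}}$. By additivity, $[G1_v]_t=\int_{t-1}^tg_v$. Hence $\|G1_v\|^2\le9|v|$ for every node.

The diagonal of $G$ is zero. Each pair $i<t$ has a unique node $v$ with $i\in v0$ and $t\in v1$. Therefore

$$\langle S,G\rangle=\sum_{v\text{ internal}}\int_{v1}\ell_{v0}=\sum_v\int_0^{|v1|}\ln\Big(1+\frac{|v0|}y\Big)dy=\sum_v|v|E(q_v)=n\ln n.$$

Lemma 2.1 with $K=9$ finishes the proof. ∎

Theorems 3.2, 3.3 and 3.5 together prove Theorem 1.1.

**Remark.** Non-streaming decoders do help. Take the balanced tree with unit weights and $n=2^D$. The Haar vector $\psi_v=(1_{v0}-1_{v1})/\sqrt{|v|}$ is an eigenvector of $H^\top H$ with eigenvalue $|v|-1$, and $\|S\psi_v\|^2=(|v|^2+2)/12$. The constant vector has eigenvalue $2n-1$. So Honaker's fully efficient decoder has $\|SH^\dagger\|_F^2=nD/12+O(n)$, while $\Delta(H)^2=D+1$. Its leading constant is $1/(12\ln^22)\approx0.173$.

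## 4. Low-precision factorizations of general workloads

We now allow measurements with arbitrary supports and restrict only their precision.

### 4.1. Rounding a streaming factorization

The rounding in Proposition 2.3 mixes all the measurements, which destroys the streaming property. Rounding one measurement at a time preserves it, at a logarithmic cost.

**Proposition 4.1.** *Let $A$ be full-rank and lower triangular, and let $m=\lceil\log_{M+1}n\rceil$. Then $\mathcal L_M(A)\le(6m+3)\,\mathcal L^\star(A)$. For $M=1$, a counting factorization satisfies this bound.*

The proof is in Appendix C.

### 4.2. A workload on which this cost is necessary

We need orthogonal matrices whose small submatrices are all small in norm. The next lemma follows from the net argument used for restricted isometries (Baraniuk et al., 2008), and is proved in Appendix C.

**Lemma 4.2.** *For every $d$ there is an orthogonal $d\times d$ matrix in which, for all $k\le d$, every $k\times k$ submatrix has norm at most $8(k/d)^{1/4}$.*

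**Construction.** Put $R=(M+1)^8$. Let $m\ge0$ be the largest integer with $(m+1)R^m\le n$. Maximality gives $(2R)^{m+1}>n$, so

$$m+1\ge\max\Big\{1,\frac{\ln n}{9\ln(M+1)}\Big\}. \tag{8}$$

Let $N$ be the largest multiple of $R^m$ such that $n'=(m+1)N\le n$. Then $n'\ge n/2$.

For each level $j=0,\dots,m$, partition $\{1,\dots,N\}$ into consecutive blocks of length $R^j$. Give each block $I$ its own $|I|$ input coordinates $x_I$. Give it also a matrix $U_I$ from Lemma 4.2, with rows indexed by $I$.

The stream has $N$ phases. In phase $s$, the coordinates of all blocks that begin at $s$ arrive. At the last step of that phase, the workload $A$ asks for

$$\sum_{I\ni s}[U_Ix_I]_s.$$

All other rows of $A$ are zero, and the last $n-n'$ inputs are unused.

Each query adds $m+1$ pieces of equal norm, spread over very different numbers of coordinates. One real-valued measurement can capture all the pieces together. The next lemma shows that a low-precision measurement cannot do so in time to be useful.

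**Lemma 4.3.** *Every nonzero $h\in\{-M,\dots,M\}^n$ satisfies $\sum_{t\ge\tau(h)}[Ah]_t^2\le33\|h\|^2$.*

**Proof.** The sum is zero if $\tau(h)>n'$. Otherwise let $\tau(h)$ lie in phase $s$. A block beginning after $s$ has $h_I=0$, and a block ending before $s$ affects no remaining query. Only the blocks $I_0\subset\dots\subset I_m$ containing $s$ contribute.

Put $y_j=U_{I_j}h_{I_j}$, extended by zero to $\mathbb R^N$. It suffices to bound $\|\sum_jy_j\|^2$. Let $k_j\le R^j$ be the number of nonzero entries of $h_{I_j}$. Then $k_j\le\|h_{I_j}\|^2\le M^2k_j$.

For $i<j$, the inner product $\langle y_i,y_j\rangle$ involves only an $R^i\times k_j$ submatrix of $U_{I_j}$. Hence

$$|\langle y_i,y_j\rangle|\le8M^2\sqrt{k_ik_j}\Big(\frac{\max(R^i,k_j)}{R^j}\Big)^{1/4}\le8M^2R^{-(j-i)/4}(k_i+k_j).$$

The last step is immediate if $k_j\le R^i$. Otherwise $k_i\le R^i<k_j$, and it follows from $k_i^{1/2}k_j^{3/4}\le R^{i/4}k_j$.

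Finally, $\sum_{l\ge1}M^2R^{-l/4}=M^2/((M+1)^2-1)\le1$. Summing over ordered pairs gives

$$\Big\|\sum_jy_j\Big\|^2\le\sum_j\|h_{I_j}\|^2+32\sum_jk_j\le33\|h\|^2.\qquad∎$$

**Theorem 4.4.** *Over full-rank lower-triangular $n\times n$ workloads, the supremum of $\mathcal L_M/\mathcal L^\star$ is at least $(m+1)/66$, where $m$ satisfies (8).*

**Proof.** The matrix $A$ above is lower triangular. It has $N$ nonzero rows and $n'$ nonzero columns, each of norm one. Measuring its nonzero rows directly shows that $\mathcal L^\star(A)\le N$. Lemmas 2.1 and 4.3, with $G=A$, give

$$\mathcal L_M(A)\ge\frac{n'^2}{33n}\ge\frac{(m+1)N}{66}.$$

To obtain full rank, replace the workload by $A+\eta I$ and keep $G=A$. The new workload is invertible for all small $\eta>0$. As $\eta\to0$, we have $\langle A+\eta I,G\rangle\to n'$, and Lemma 2.2 gives $\limsup\mathcal L^\star(A+\eta I)\le N$. ∎

### 4.3. Toeplitz workloads

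Sliding windows, decayed sums and momentum with a constant learning rate all give lower-triangular Toeplitz workloads. The obstruction above cannot occur for these.

**Theorem 4.5.** *There is an absolute constant $C$ such that every real lower-triangular Toeplitz matrix $A$ has a streaming counting factorization with loss at most $C\mathcal L^\star(A)$.*

The proof is in Appendix D. By duality, it reduces to showing that a Hankel matrix which is bounded on indicator vectors is bounded on all vectors. That follows from a theorem of Bonsall (1984).

Proposition 4.1 and Theorems 4.4 and 4.5 together prove Theorem 1.2.

## 5. Future work and open problems

For trees with arbitrary decoders, we have only placed the leading constant between $1/9$ and $1/(12\ln^22)$, the latter for $n$ a power of two. Its exact value is open. Our tree bounds also assume that the leaves appear in time order, and we do not know whether permuting them can help.

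The workload of Section 4.2 was built for the lower bound and has real entries of very different sizes. Is the price of low precision also unbounded for workloads with entries in $\{0,1\}$?

## Appendix A. Supplementary material for Section 2

**Proof (Proposition 2.3).** Take an optimal factorization with $\Delta(H)=1$. Append unused singleton measurements so that every column of $H$ has norm exactly one.

Let $z$ be a standard Gaussian vector, and let $B=\{i:[H^\top z]_i>0\}$. Then $\Pr[i\in B]=1/2$ and $\mathbb E[z1_B^\top]=H/\sqrt{2\pi}$. Writing $p_B$ for the probability of the set $B$, we obtain

$$A=\sum_B\Big(\sqrt{2\pi p_B}\;\mathbb E[Wz\mid B]\Big)\big(\sqrt{p_B}\,1_B\big)^\top.$$

This is a counting factorization with squared sensitivity $1/2$. By Jensen's inequality, its decoder has squared Frobenius norm at most $2\pi\|W\|_F^2$. ∎

## Appendix B. Proofs of lemmas in Section 3

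**Proof (Lemma 3.1).** By Cauchy–Schwarz, the least squared coefficient norm that produces $y1_v$ from the measurements at $v$ itself is $y^2/c_v$. This proves the first claim at leaves. At an internal node, the two subtrees must supply $(1-y)1_{v0}$ and $(1-y)1_{v1}$. The least cost is therefore

$$\min_y\Big\{\frac{y^2}{c_v}+(1-y)^2(r_{v0}+r_{v1})\Big\}=r_v.$$

At time $t$, a streaming decoder can use only nodes contained in $\{1,\dots,t\}$. The maximal such nodes partition this prefix, so $\|W_{[t,:]}\|^2$ is at least the sum of their values $r$. A left child $v0$ is maximal exactly when $\max v0\le t<\max v$. This holds for $|v1|=|v|q_v$ values of $t$, which proves the bound on $W$.

For $H$, substitute (6) into $\|H\|_F^2=\sum_v|v|c_v$ and regroup:

$$\|H\|_F^2=\frac n{r_{\rm root}}+\sum_{v\text{ internal}}|v|\Big(\frac{1-q_v}{r_{v0}}+\frac{q_v}{r_{v1}}-\frac1{r_{v0}+r_{v1}}\Big).$$

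By Cauchy–Schwarz,

$$\frac1{r_{v0}+r_{v1}}\le\frac{(1-\sqrt{q_v})^2}{r_{v0}}+\frac{q_v}{r_{v1}}.$$

So each bracket is at least $\big(1-q_v-(1-\sqrt{q_v})^2\big)/r_{v0}=2\sqrt{q_v}(1-\sqrt{q_v})/r_{v0}$. ∎

**Proof (Lemma 3.4).** Put $P=\omega a-J(a,b)$ and $Q=\omega b-J(b,a)$. We show that $P,Q>0$ and

$$2\sqrt{PQ}\ge J(a,b)+J(b,a). \tag{9}$$

Inequality (9) says that $(\sqrt P+\sqrt Q)^2\ge\omega(a+b)$. The choice $\lambda=\sqrt P/(\sqrt P+\sqrt Q)$ then proves the lemma.

We first bound the left side of (9). Let $p=a/(a+b)$ and $\gamma=9-2\pi^2/3>2.42$. We use the standard integral $\int_0^\infty\ln^2(1+1/y)\,dy=\pi^2/3$, and substitute $u=1/(1+y)$ in its tail beyond $b/a$. This gives

$$\frac Pa=\gamma+\int_0^p\frac{\ln^2(1-u)}{u^2}\,du\ge\gamma+p+\frac{p^2}2,$$

since the integrand is at least $(1+u/2)^2\ge1+u$. The same bound holds for $Q/b$ with $1-p$ in place of $p$. As $p^2+(1-p)^2\ge1/2$,

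$$\frac{PQ}{ab}\ge\gamma^2+\frac54\gamma>8.88.$$

Hence $2\sqrt{PQ}>5.95\sqrt{ab}$.

For the right side, use $\ln^2(1+a/y)=\int_0^a\frac{2\ln(1+x/y)}{x+y}\,dx$ and put $\xi=\sqrt{xy}/(x+y)$. Since $\xi\ln(1/\xi)\le1/e$,

$$J(a,b)+J(b,a)=\int_0^a\!\!\int_0^b\frac{4\xi\ln(1/\xi)}{\sqrt{xy}}\,dy\,dx\le\frac{16}e\sqrt{ab}<5.89\sqrt{ab}.$$

This proves (9). ∎

## Appendix C. Proofs for Sections 4.1 and 4.2

**Proof (Proposition 4.1).** By Theorem 2.1 of MRT, there is an optimal factorization with square lower-triangular factors and $\Delta(H)=1$. Fix its $t$th measurement $h$. We split $h$ into $2m+1$ vectors with disjoint supports.

One piece, $u_0$, holds the entries of magnitude at most $(M+1)^{-m}\le1/n$. Then $\|u_0\|^2\le1/n$, so

$$u_0u_0^\top\preceq\frac1n\sum_{i\le t}e_ie_i^\top.$$

Each other piece $u$ holds the entries of one sign with magnitude in $(\alpha/(M+1),\alpha]$, where $\alpha=(M+1)^{-j}$ and $0\le j<m$. Round its entries at random, without bias, to adjacent multiples of $\delta=\alpha/M$, and call the result $\tilde u$. It is $\pm\delta$ times a vector with entries in $\{0,\dots,M\}$, and $uu^\top\preceq\mathbb E\,\tilde u\tilde u^\top$. On the support of $u$ we have $|u_i|>\delta/2$, so

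$$\mathbb E\,\tilde u_i^2\le u_i^2+\delta^2/4\le2u_i^2.$$

By Cauchy–Schwarz,

$$hh^\top\preceq(2m+1)\Big(\frac1n\sum_{i\le t}e_ie_i^\top+\sum_u\mathbb E\,\tilde u\tilde u^\top\Big).$$

The expectations are finite sums. So the right side equals $F^\top F$ for a matrix $F$ whose rows have precision $M$ and are supported in $\{1,\dots,t\}$. For $M=1$ they are counting measurements. Column $i$ of $F$ has squared norm at most $(2m+1)(1/n+2h_i^2)$.

The inequality $hh^\top\preceq F^\top F$ implies $h=F^\top\beta$ for some $\beta$ with $\|\beta\|\le1$. Replace $h$ by the rows of $F$, and replace its decoder column $w$ by $w\beta^\top$. Doing this for every $t$ preserves the product and the streaming property, and does not increase $\|W\|_F$. The new squared sensitivity is at most $3(2m+1)$. ∎

**Proof (Lemma 4.2).** Let $U$ be a Haar-random orthogonal matrix. For fixed unit vectors $x,y$ and $s>0$, the spherical cap bound gives $\Pr[\langle x,Uy\rangle>s]\le e^{-ds^2/2}$ (Ball, 1997, Lemma 2.2).

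The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form on this net. There are at most $(ed/k)^{2k}$ submatrices of size $k\times k$. Set $s_k^2=4(k/d)\ln(18ed/k)$. The probability that one of them has norm above $2s_k$ is at most

$$(9ed/k)^{2k}e^{-ds_k^2/2}=4^{-k}.$$

These probabilities sum to less than one, so some $U$ works for all $k$. Finally, $\sqrt x\,\ln(18e/x)$ is increasing on $(0,1]$ and is less than $4$ at $x=1$. Hence $2s_k\le8(k/d)^{1/4}$. ∎

## Appendix D. Counting measurements for Toeplitz workloads

We use two classical facts. All $L^p$ norms are taken with respect to normalized measure on the circle.

- **Bonsall's theorem** (1984). There is an absolute constant $C_0$ such that every Hankel matrix $\Gamma=(\beta_{i+j})_{i,j\ge0}$ with finitely supported $\beta$ satisfies $\|\Gamma\|\le C_0\sup_{|\zeta|<1}\|\Gamma\kappa_\zeta\|$. Here $\kappa_\zeta=\sqrt{1-|\zeta|^2}\,(\zeta^j)_{j\ge0}$.
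- **Riesz factorization.** Every $f$ in the Hardy space $H^1$ is a product $f_1f_2$ of functions in $H^2$ with $\|f_1\|_2\|f_2\|_2=\|f\|_1$.

**Proof (Theorem 4.5).** The case $n=1$ is trivial, so let $n\ge2$. Write $A_{ti}=a_{t-i}$, and let $A_d$ be the leading $d\times d$ block. Put $l=\lfloor n/2\rfloor$ and $r=\lceil n/2\rceil$. The main task is to factor $A_r$.

*Step 1: a symbol of small norm.* For $d\le n$, let $\varphi_\theta=d^{-1/2}(e^{-\mathrm ij\theta})_{j=1}^d$, and define

$$\sigma_d(\theta)=\varphi_\theta^*A_d\varphi_\theta=\sum_{k=0}^{d-1}(1-k/d)\,a_ke^{\mathrm ik\theta}.$$

The vectors $\varphi_{\theta+2\pi j/d}$, for $0\le j<d$, are orthonormal. Hence $\sum_j|\sigma_d(\theta+2\pi j/d)|\le\|A_d\|_*\le\|A\|_*$. Integrating over $\theta$ gives $\|\sigma_d\|_1\le\|A\|_*/d$.

The analytic polynomial $f=2\sigma_{2l}-\sigma_l$ has $k$th coefficient $a_k$ for $0\le k\le l$, and so for all $k<r$. We have $l\ge n/3$, and (4) gives $\|A\|_*\le\sqrt{n\mathcal L^\star(A)}$. Therefore

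$$\|f\|_1\le2\|A\|_*/l\le6\sqrt{\mathcal L^\star(A)/n}. \tag{10}$$

*Step 2: decomposition into indicators.* Index $\mathbb R^r$ by $0,\dots,r-1$, and let $*$ denote convolution truncated to these indices. Let $\mathcal K$ be the convex hull of the vectors $(g*1_B)/\sqrt{|B|}$, where $\|g\|\le1$ and $B\ne\emptyset$. This set is compact and symmetric.

Let $\beta$ belong to the polar of $\mathcal K$. Extend it by zeros, and let $\Gamma$ be its Hankel matrix. Since $\langle\beta,g*1_B\rangle=\langle g,\Gamma1_B\rangle$, we have $\|\Gamma1_B\|\le\sqrt{|B|}$ for every finite $B$.

Fix $\zeta$ with $|\zeta|=\rho<1$. The vector $\kappa_\zeta$ is a combination, with coefficients $\pm1$ and $\pm\mathrm i$, of four vectors $u$ satisfying $0\le u_j\le\sqrt{1-\rho^2}\,\rho^j$. Write each as $u=\int_0^\infty1_{\{u>s\}}\,ds$. Then

$$\|\Gamma u\|\le\int_0^\infty|\{u>s\}|^{1/2}ds\le\sqrt{1-\rho^2}\sum_{j\ge0}(1-\rho)\rho^j\sqrt{j+1}\le\sqrt{1+\rho}.$$

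The last step is Jensen's inequality, with $\sum_j(1-\rho)\rho^j(j+1)=1/(1-\rho)$.

Thus $\|\Gamma\kappa_\zeta\|\le4\sqrt2<6$, and Bonsall's theorem gives $\|\Gamma\|\le6C_0$. By Riesz factorization,

$$\Big|\sum_{k<r}\beta_ka_k\Big|=\Big|\sum_{i,j}\beta_{i+j}\hat f_1(i)\hat f_2(j)\Big|\le6C_0\|f\|_1=:\Lambda.$$

By the bipolar theorem, $(a_0,\dots,a_{r-1})\in\Lambda\mathcal K$. So there is a finite decomposition, with all $g_j\ne0$, such that

$$(a_0,\dots,a_{r-1})=\sum_jg_j*1_{B_j},\qquad\sum_j\|g_j\|\sqrt{|B_j|}\le\Lambda.$$

*Step 3: the factorization.* Let $T(g)$ be the $r\times r$ lower-triangular Toeplitz matrix with first column $g$. Put $\alpha_j^2=\|g_j\|/\sqrt{|B_j|}$. Then

$$A_r=\sum_j\big(\alpha_j^{-1}T(g_j)\big)\big(\alpha_jT(1_{B_j})\big).$$

Stacking these terms gives a streaming counting factorization of $A_r$. Its squared sensitivity is at most $\Lambda$, and so is the squared norm of each decoder row. By (10), its loss is at most $r\Lambda^2=O(\mathcal L^\star(A))$. Truncating the Toeplitz factors gives the same bound for $A_l$.

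Finally, write

$$A=\begin{pmatrix}A_r&0\\A'&A_l\end{pmatrix}.$$

Deleting rows and columns cannot increase $\mathcal L^\star$. So Proposition 2.3 gives a counting factorization of $A'$ with loss at most $\pi\mathcal L^\star(A)$. Its measurements are complete by time $r$ and are used only afterwards, so it is streaming. Lemma 2.2 combines the three blocks. ∎
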